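# The second-order cost of learning a locally private release in a randomized binary trial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the locally private efficiency bound for the average treatment effect can be approached. The trial has $n$ independently sampled subjects, binary outcomes, a known assignment probability $p\in(0,1)$, a fixed privacy budget $\varepsilon>0$, and one release per subject. The criterion is the largest excess, over all arm means, of $n$ times the mean squared error above the bound. With $K$ rounds of prespecified sizes, an exactly unbiased procedure has excess $O(n^{-\beta_K})$, where $\beta_K=(2^{K-1}-1)/(2^K-1)$. For $K\ge2$ its Wald intervals are uniformly asymptotically valid. If $p=1/2$ and $\varepsilon\le\log7$, one round gives zero excess. For every other $(p,\varepsilon)$, the minimax excess has order $1$ with one round and $n^{-1/3}$ with two, and order $n^{-1/2}$ among unbiased sequential procedures. If $p=1/2$ and $\varepsilon>\log7$, then $n^{-\beta_K}$ is the minimax order over all estimators for every $K$. If $p\ne1/2$ and $\varepsilon\le\log2$, bias helps: the sequential minimax excess is asymptotic to an explicit constant times $(\log n)^2/n$.

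## 1 Introduction

This paper determines remainder terms in the efficiency bound for a randomized binary trial whose assignment–outcome records are locally private. The assignment probability is known, the privacy budget is fixed, and each subject makes one release, which may depend on earlier releases. For this model, the manuscript [S, Theorem 2] identifies the local asymptotic minimax constant $V^*(\theta)$ at interior arm means $\theta$ and attains it with a pilot of $\lfloor\sqrt n\rfloor$ subjects. That theorem is a pointwise limit. It gives no rate, and so does not measure the cost of learning the optimal channel.

Theorem 1 replaces the limit by a finite-sample inequality that holds uniformly over the closed square of arm means. The remainder is $O(n^{-1/3})$ with two rounds and $O(n^{-1/2})$ with about $\log_2\log n$ rounds. No selector assumption is needed. Theorem 3 gives uniform Wald coverage for the same procedure, including along sequences approaching a change of optimal support. Such coverage is left open in [S, Section 8.1].

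The lower bounds split all designs into two classes. With balanced assignment and $\varepsilon\le\log7$, one channel is optimal everywhere and there is no remainder. For every other design, one round cannot be uniformly efficient, and $n^{-1/3}$ is the exact two-round order over all estimators. A two-round procedure with a pilot of size $\lfloor\sqrt n\rfloor$ then loses at least order $n^{-1/4}$. For balanced assignment with $\varepsilon>\log7$, we find the exact order for every number of rounds.

In that second class, unbiased sequential procedures cannot improve on $n^{-1/2}$, but biased ones sometimes can. For unbalanced assignment and $\varepsilon\le\log2$, Theorem 2 shows that the sequential minimax remainder has order $(\log n)^2/n$ and gives its constant.

These rates come from corners of $V^*$, where two different channels are optimal and the protocol must test which side it is on. Theorem 5 proves that such a corner exists for every design in the second class.

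After reviewing earlier work, we define the model, state the risk bounds, construct the estimator, and describe the corners. Section 8 collects auxiliary statements, and Appendix A contains all proofs.

## 2 Related work

The closest work is [S], from which we take the model, the variance bound, and the idea of an exactly centered affine correction. Its antecedents are the first-order theory of Steinberger [2024] and the two-stage procedure of Kalinin and Steinberger [2025]. Steinberger's Section 2.2 uses a nondifferentiability found by Hucke in a binomial model to rule out a single everywhere-optimal channel. Our corner inequality is a quantitative form of that observation, allowing interaction, bias, and a nuisance parameter. Duchi and Ruan [2024] characterize local private risk up to constant factors. We know of no published remainder bound for the present trial model.

Staircase channels are due to Kairouz et al. [2016]. Ghazi et al. [2026, Corollary 3.2] show that randomized response on a partition maximizes every output $f$-divergence. The first assertion of Lemma 1 is essentially their chi-squared case. We include a short proof because we need a description of all maximizers.

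The exponents $\beta_K$, the round schedule, and the round-by-round testing argument come from batched bandits [Perchet et al., 2016; Gao et al., 2019]. Our exploration rule is inverse-gap weighting [Abe and Long, 1999; Simchi-Levi and Xu, 2022]. Bandit lower bounds do not transfer directly, because squared error is not a sum of per-subject costs and bias can move risk between parameter values. Theorem 2 shows that this can change the rate. Related excess-variance criteria are used in adaptive Neyman allocation [Dai et al., 2023; Zhao, 2023; Neopane et al., 2024], where the design variable is the assignment probability.

Our criterion follows second-order minimax estimation [Levit, 1980; Bickel, 1981; Woodroofe, 1985]. Small bias corrections and integration against a squared test function are standard there. Reading the information inequality as a differential inequality for the bias goes back to Hodges and Lehmann [1951].

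## 3 Trial model and private releases

Fix $p\in(0,1)$ and $\varepsilon>0$, and write $q=1-p$ and $d=e^\varepsilon-1$. The positive constants $C$ and $\kappa$ depend only on $(p,\varepsilon)$ and may change between occurrences. The standard normal distribution function is $\Phi$.

### 3.1 Records and rounds

Label the assignment–outcome pairs $(0,0),(0,1),(1,0),(1,1)$ by $0,1,2,3$. Records are independent, with law
$$\pi_\theta=\bigl(q(1-\mu_0),\ q\mu_0,\ p(1-\mu_1),\ p\mu_1\bigr),\qquad \theta=(\mu_0,\mu_1)\in\Theta=[0,1]^2 .$$
The target is $\tau=c^\top\theta$, where $c=(-1,1)^\top$.

**Definition 1 ($K$-round procedure).** Let $Z_0$ be a public seed independent of the records, and let $H_i=(Z_0,\dots,Z_i)$. Subject $i$, holding record $j$, releases $Z_i\sim Q_i(\cdot\mid j,H_{i-1})$ in an arbitrary measurable space. We require:

- **(Privacy.)** $Q_i(\cdot\mid j,h)\le e^\varepsilon Q_i(\cdot\mid j',h)$ for all $j,j',h$.
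- **(Rounds.)** The subjects form at most $K$ consecutive groups of prespecified sizes. Each $Q_i$ uses only the seed and the releases of earlier groups.

The estimator $\hat\tau$ is any measurable function of $H_n$. The case $K=n$ contains all sequential procedures of [S].

### 3.2 Staircase information

For a pattern $S\subseteq\{0,1,2,3\}$, put $h_S(\theta)=1+d\,\pi_\theta(S)$ and $g_S=\nabla h_S$. Define
$$\mathcal A=\Bigl\{\alpha\in\mathbb R_+^{16}:\ \sum_S\alpha_S\bigl(1+d\,1_S(j)\bigr)=1\text{ for all }j\Bigr\}.$$
The channel $\alpha\in\mathcal A$ releases $S$ from record $j$ with probability $\alpha_S(1+d\,1_S(j))$. Its output probabilities are $\alpha_Sh_S(\theta)$, and its information is
$$I_\theta(\alpha)=\sum_S\alpha_S\frac{g_Sg_S^\top}{h_S(\theta)},\qquad F_\theta(\alpha,v)=v^\top I_\theta(\alpha)v .$$
The efficiency bound is $V^*=1/J^*$, where
$$J^*(\theta)=\max_{\alpha\in\mathcal A}\min_{c^\top v=1}F_\theta(\alpha,v)=\min_{c^\top v=1}\max_{\alpha\in\mathcal A}F_\theta(\alpha,v).\tag{1}$$
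The empty and full patterns carry no information, so this is the bound of [S], extended to the boundary.

Call a minimizer $v(\theta)$ in the last expression *least favorable*. Given one, define the information gap
$$\gamma_\theta(\alpha)=J^*(\theta)-F_\theta(\alpha,v(\theta))\ge0.$$

We identify a partition $\Pi$ of the records with the channel giving weight $1/(d+|\Pi|)$ to each block. Write
$$\mathsf B=03|12,\qquad \mathsf B_2=2|013,\qquad \mathsf B_3=3|012,\qquad \mathsf R=0|1|2|3,$$
and let $\mathsf T_{jk}$ have $\{j,k\}$ as its only nonsingleton block. As weight vectors,
$$(d+3)(\mathsf T_{12}+\mathsf T_{03})=(d+2)\mathsf B+(d+4)\mathsf R.\tag{2}$$
The matrix $I_\theta(\mathsf R)$ is uniformly positive definite. Hence $\kappa\le V^*\le C$, and least favorable directions are uniformly bounded.

**Definition 2 (Excess risk).** For a procedure, let
$$b(\theta)=E_\theta\hat\tau-\tau,\qquad \mathcal E(\theta)=nE_\theta(\hat\tau-\tau)^2-V^*(\theta),\qquad r=\sup_{\theta\in\Theta}\max\{\mathcal E(\theta),0\}.$$
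Let $r_{n,K}$ be the infimum of $r$ over all $K$-round procedures.

## 4 Finite-sample efficiency and the cost of rounds

Call the design *exceptional* if $p=1/2$ and $\varepsilon\le\log7$. Put
$$\beta_K=\frac{2^{K-1}-1}{2^K-1}=\frac12-\frac1{2^{K+1}-2}.$$

**Theorem 1 (Uniform efficiency with sharp remainders).** There are $C,\kappa,n_0$, depending only on $(p,\varepsilon)$, such that the following hold for $1\le K\le n$.

(a) **(Every design.)** Algorithm 1 is an exactly unbiased $K$-round procedure, and
$$V^*(\theta)\le nE_\theta(\hat\tau-\tau)^2\le V^*(\theta)+Cn^{-\beta_K}\qquad\text{for all }\theta\in\Theta.$$

(b) **(Exceptional designs.)** $r_{n,K}=0$.

(c) **(Nonexceptional designs.)** For $n\ge n_0$,
$$r_{n,1}\ge\kappa,\qquad r_{n,2}\ge\kappa n^{-1/3}.$$
A two-round procedure with $m\ge1$ subjects in its first round has $r\ge\kappa m^{-1/2}-Cm/n$. Every procedure with finite $r$ satisfies
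$$r+\sqrt n\,\sup_\theta|b(\theta)|\ge\kappa n^{-1/2}.$$

(d) **(Balanced nonexceptional designs.)** If $p=1/2$, $\varepsilon>\log7$ and $n\ge n_0$, then $r_{n,K}\ge\kappa n^{-\beta_K}$.

The constants do not depend on $K$. In case (d), therefore, excess $O(n^{-1/2})$ is attainable exactly when $K\ge\log_2\log n-O(1)$.

The next result shows that the bias term in (c) cannot be removed. Exchanging the arms gives the case $p>1/2$.

**Theorem 2 (Exact sequential second-order constant).** Suppose:

- **(Assignment.)** $0<p<1/2$.
- **(Privacy.)** $0<\varepsilon\le\log2$.

Then
$$\lim_{n\to\infty}\frac{n\,r_{n,n}}{(\log n)^2}=\frac1{16}\left\{\frac1{\sqrt{1-q^2\tanh^2(\varepsilon/2)}}+\frac{q-p}{p}\right\}^2 .$$

Here an unbiased estimator concentrates its excess near the line $\mu_1=1/2$. A correction of size $O(\log n/n)$ spreads that excess over the parameter space.

## 5 Multi-round estimation and uniform Wald inference

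When $p=1/2$, the channel $\mathsf B$ reveals nothing about $\mu_0+\mu_1$. It can be optimal, but its releases cannot confirm this, so the algorithm must also explore.

Let $\mathcal A^\circ$ be the convex hull of the partitions, omitting $\mathsf B$ when $p=1/2$. Define $V^\circ$ as in (1) with $\mathcal A^\circ$ in place of $\mathcal A$, and put $D=V^\circ-V^*$. For $\vartheta\in\Theta$, take any optimal $\alpha_\vartheta\in\mathcal A^\circ$ and set
$$T_\vartheta(S)=\vartheta+I_\vartheta(\alpha_\vartheta)^{-1}g_S/h_S(\vartheta).\tag{3}$$
Lemma 2 shows that the inverse exists and that $D\equiv0$ when $p\neq1/2$.

**Algorithm 1 (Multi-round private estimator).**

1. Replace $K$ by $\min\{K,\lfloor1+\log_2n\rfloor\}$. Put $a=n^{1-\beta_K}$ and $t_k=a^{2-2^{1-k}}$, so that $t_1=a$, $t_k=a\sqrt{t_{k-1}}$ and $t_K=n$. Round $k$ has $n_k=\lceil2^{k-K}t_k\rceil$ subjects, until the subjects run out.
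2. Start from $\hat\theta_0=(1/2,1/2)$ and $\rho_1=1$. For $k\ge2$, let $\rho_k=\{1+\sqrt{n_{k-1}}\,D(\hat\theta_{k-1})\}^{-1}$.
3. Each subject in round $k$ tosses and reports an independent coin with heads probability $\rho_k$.
   - On heads, release $S$ through $\alpha_{\hat\theta_{k-1}}$, and set $T_i=T_{\hat\theta_{k-1}}(S)$ and $\phi_i=c^\top T_i$.
   - On tails, release through $\mathsf B$, and set $T_i=0$ and $\phi_i=\pm(1+2/d)$, with the plus sign for $\{0,3\}$.
4. Let $\hat\theta_k$ be the projection onto $\Theta$ of $(n_k\rho_k)^{-1}\sum T_i$, summed over round $k$.
5. Report $\hat\tau=n^{-1}\sum_i\phi_i$ and $\hat V=n^{-1}\sum_i(\phi_i-\hat\tau)^2$.

The coin is independent of the record, so privacy holds. Each $\hat\theta_k$ takes finitely many values, so ties between optimal channels may be broken arbitrarily.

**Theorem 3 (Uniform Wald inference).** Run Algorithm 1 with $2\le K\le n$, where $K$ may depend on $n$. Uniformly over $\theta\in\Theta$, the distribution function of $\sqrt{n/V^*(\theta)}\,(\hat\tau-\tau)$ converges to $\Phi$, and $E_\theta|\hat V-V^*(\theta)|\to0$. For every $z>0$,
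$$\sup_{\theta\in\Theta}\Bigl|P_\theta\Bigl(|\hat\tau-\tau|\le z\sqrt{\hat V/n}\Bigr)-\{2\Phi(z)-1\}\Bigr|\longrightarrow0 .$$

## 6 Corners of the efficiency surface

For balanced designs we use the coordinates $\tau$ and $\sigma=\mu_0+\mu_1-1$, and put $\sigma_0=2\sqrt{d+3}/d$. Note that $\sigma_0<1$ exactly when $\varepsilon>\log7$. For unbalanced designs, put
$$\xi=\pi_\theta(\{0,3\}),\qquad u=\mu_1-\tfrac12,\qquad w(z)=\sqrt{(1+d)/d^2+z(1-z)} .$$

**Theorem 4 (Two closed forms).**

- **(Balanced assignment.)** Let $p=1/2$. The contrast variances of $\mathsf B$ and $\mathsf R$ are
$$V_{\mathsf B}=(1+2/d)^2-\tau^2,\qquad V_{\mathsf R}=V_{\mathsf B}+\sigma_0^2-\sigma^2 .$$
On the line $\tau=0$, $V^*=\min\{V_{\mathsf B},V_{\mathsf R}\}$. If $\varepsilon\le\log7$, then $V^*=V_{\mathsf B}$ on $\Theta$.
- **(Unbalanced assignment, high privacy.)** Let $p<1/2$ and $\varepsilon\le\log2$. Then $V^*=\min\{V_2,V_3\}$, where
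$$V_j=\Bigl\{\frac{w(\xi)}q+\frac{q-p}{pq}\,w(\pi_{\theta,j})\Bigr\}^2$$
is the smallest contrast variance among mixtures of $\mathsf B$ and $\mathsf B_j$. With $\underline w=\min_{j=2,3}w(\pi_{\theta,j})$, the direction $(w(\xi),\underline w/p)/\sqrt{V^*}$ in the coordinates $(\xi,u)$ is least favorable. At $\theta=(1/2,1/2)$, the only vertices of $\mathcal A$ with zero gap are $\mathsf B,\mathsf B_2,\mathsf B_3$.

For general designs we do not need a formula for $V^*$. It is enough to find a corner, and to show that learning its side has a cost somewhere in $\Theta$.

**Theorem 5 (Every nonexceptional design has a corner).** For a nonexceptional design there are an interior point $\theta^*$ and a vector $e$ with these properties.

- **(Corner.)** For all small $\Delta>0$,
$$V^*(\theta^*+\Delta e)+V^*(\theta^*-\Delta e)\le2V^*(\theta^*)-\kappa\Delta .$$
- **(No free information.)** There are interior balls $U_1,U_2$, and least favorable directions on them, such that
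$$\gamma_{\theta_1}(\alpha)+\gamma_{\theta_2}(\alpha)\ge\kappa\sum_S\alpha_S(g_S^\top e)^2\qquad(\theta_1\in U_1,\ \theta_2\in U_2,\ \alpha\in\mathcal A).$$
- **(Balanced tangency.)** If $p=1/2$, there are $\eta,\Delta_0>0$ with the following property. Let $0<\Delta\le\Delta_0$ and $\theta_\pm=(\tau_\pm,\sigma_\pm)$, where $|\tau_\pm|\le\eta\sqrt\Delta$ and $\Delta\le\pm(\sigma_\pm-\sigma_0)\le3\Delta$. Then there are least favorable directions $(1,\dot\sigma_\pm)$ with $|\dot\sigma_\pm|\le C\sqrt\Delta$ such that
$$\gamma_{\theta_+}(\mathsf B)\ge\kappa\Delta,\qquad\gamma_{\theta_-}(\alpha)\ge\kappa\Delta\quad\text{for every vertex }\alpha\ne\mathsf B\text{ of }\mathcal A .$$

## 7 Discussion, extensions, and limitations

First-order theory treats every diverging, sublinear pilot alike. For nonexceptional designs, the excess risk separates them: a pilot of order $n^{2/3}$ achieves the best two-round rate, whereas one of order $\sqrt n$ cannot.

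The two sequential rates reflect different geometries. In Theorem 2 the least favorable direction crosses the corner line, and bias can redistribute the excess. At the balanced corner with $\tau=0$, that direction is tangent to the boundary between the two optimal channels, and the order $n^{-1/2}$ survives.

### 7.1 Limitations and future work

For unbalanced designs, we do not determine the minimax order over all estimators for fixed $K\ge3$, or for $K=n$ when $\varepsilon>\log2$. Constants are not uniform in $(p,\varepsilon)$. Data-dependent round sizes are covered only by the bounds for $K=n$. Repeated releases from one subject are outside the model.

## 8 Proofs and verification note

### 8.1 Partitions and unbiased rules

For a direction $v$, let $s_S=g_S^\top v/h_S(\theta)$ be the score of $S$.

**Lemma 1 (Maximizers are partition mixtures).** Some partition maximizes $F_\theta(\cdot,v)$ over $\mathcal A$. Suppose also that $\theta$ is interior and $v$ moves both arm means. Then every maximizer is a mixture of partitions. Its support patterns have distinct scores, and those containing any given record are consecutive in score order.

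**Lemma 2 (Bounded unbiased rules).** We have $V^*=V^\circ$ if $p\ne1/2$, and $V^*=\min\{V^\circ,V_{\mathsf B}\}$ if $p=1/2$. The matrices $I_\vartheta(\alpha_\vartheta)$ are uniformly positive definite. For $\theta,\vartheta\in\Theta$,
$$\|T_\vartheta\|\le C,\qquad E_\theta T_\vartheta=\theta,\qquad 0\le\operatorname{Var}_\theta(c^\top T_\vartheta)-V^\circ(\theta)\le C\|\theta-\vartheta\| .$$
Both $V^\circ+\tau^2$ and $V^*+\tau^2$ are concave and Lipschitz.

### 8.2 Sequential refinement and bias

The next statement extends the refinement of [S, Lemma 1] to whole transcripts.

**Lemma 3 (Sequential refinement).** Any transcript can be enlarged by patterns $S_1,\dots,S_n$, with $\mathcal F_i=\sigma(H_i,S_1,\dots,S_i)$, so that:

- **(Likelihood.)** On $\mathcal F_m$, $dP_\theta/dP_{\theta'}=\prod_{i\le m}h_{S_i}(\theta)/h_{S_i}(\theta')$.
- **(Weights.)** $P_\theta(S_i=S\mid\mathcal F_{i-1})=\alpha_{i,S}h_S(\theta)$, where $\alpha_i\in\mathcal A$ is a parameter-free function of the seed and the releases of earlier rounds.

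Put $\bar\alpha(\theta)=n^{-1}\sum_iE_\theta\alpha_i$. If $r<\infty$, then $b$ is a polynomial, and for interior $\theta$, $c^\top v=1$ and real $\lambda$,
$$nE_\theta(\hat\tau-\tau)^2\ge nb^2+2\lambda(1+v^\top\nabla b)-\lambda^2F_\theta(\bar\alpha(\theta),v).\tag{4}$$
In particular,
$$r\ge nb^2+2V^*\,v(\theta)^\top\nabla b+(V^*)^2\,\gamma_\theta(\bar\alpha(\theta)).\tag{5}$$

We control the bias terms with a finite-dimensional variational principle in the spirit of Ekeland [1974].

**Lemma 4 (A point with small gradient).** If $f$ is continuously differentiable on a closed Euclidean unit ball and $A>0$, then
$$\max\,(Af^2-\|\nabla f\|)\ge-\min\{4\pi^2/A,\ 4\pi\max|f|\}.$$

These results recover [S, Theorem 2]. Take an interior $\theta_0$, fix $H>0$, and apply (4) and Lemma 4 on the segment $\theta_0+zHv(\theta_0)/\sqrt n$, $|z|\le1$, with $\lambda=V^*(\theta_0)$. For large $n$, the maximal scaled risk there is at least $V^*(\theta_0)-C(H^{-2}+Hn^{-1/2})$. Theorems 1(a) and 3 give regular attainment.

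### 8.3 Verification note

The proofs have not been machine-checked. The lemmas do not use the theorems, and Theorems 4 and 5 do not use Theorems 1–3. We use these standard results.

- A continuous function that is affine on a compact convex set and convex on a second convex set satisfies the minimax identity [Sion, 1958].
- A zero–one matrix with consecutive ones in each row is totally unimodular [Schrijver, 1986].
- An average of $i$ uniformly bounded martingale differences exceeds $t>0$ with probability at most $e^{-\kappa it^2}$ (Azuma's inequality).
- If a martingale difference array is bounded by constants tending to zero, and its summed conditional variances tend in probability to a constant $s^2$, then its row sums tend in law to $N(0,s^2)$ [Hall and Heyde, 1980].
- $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [Tsybakov, 2009, Lemma 2.6].

## Appendices

## A Proofs of the main results

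### Proof of Theorem 1

**1. Accuracy of the round estimates.** Fix $\theta$, and write $D=D(\theta)$ and $\delta_k=\|\hat\theta_k-\theta\|$. Choose $L$ to serve both as the constant in Lemma 2 and as a Lipschitz constant for $D$ and, when $p=1/2$, for $V_{\mathsf B}-V^*$.

For a completed round, the average in Step 4 of the algorithm is conditionally unbiased, with mean squared error at most $C/(n_k\rho_k)$. Projection does not increase the error. Thus $a_k=n_kE\delta_k^2$ satisfies $a_1\le C$ and
$$a_k\le C\,E\rho_k^{-1}\le C\bigl(1+\sqrt{n_{k-1}}\,D+L\sqrt{a_{k-1}}\bigr).$$
Choose $C_1\ge C(1+L\sqrt{C_1})$. Since $n_k$ is nondecreasing, induction gives
$$n_kE\delta_k^2\le C_1(1+\sqrt{n_k}\,D).\tag{6}$$

**2. Parts (a) and (b).** Given the past, each $\phi_i$ has mean $\tau$ and variance at least $V^*(\theta)$. Hence $\hat\tau$ is unbiased, and $n\mathcal E(\theta)$ is the sum of the expected conditional excess variances.

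In round $k+1$, heads contribute at most $\rho_{k+1}(D+L\delta_k)$ to this excess. Tails can occur only if $V_{\mathsf B}=V^*$ at $\hat\theta_k$. They contribute at most $L\delta_k$, and contribute zero if $D>0$.

If $D>2L\delta_k$, then $D(\hat\theta_k)\ge D/2$ and the excess is at most $3/\sqrt{n_k}$. Otherwise it is at most $3L\delta_k$. By (6), treating $\sqrt{n_k}D\le1$ and $\sqrt{n_k}D>1$ separately,
$$E\bigl[\delta_k1\{D\le2L\delta_k\}\bigr]\le\min\bigl\{(E\delta_k^2)^{1/2},\ 2LE\delta_k^2/D\bigr\}\le C/\sqrt{n_k}.$$
Since $K\le 1+\log_2 n$ and $a\ge\sqrt n$,
$$0\le n\mathcal E(\theta)\le C\Bigl(n_1+\sum_{k\ge2}\frac{n_k}{\sqrt{n_{k-1}}}\Bigr)\le C\Bigl(K+a+a\sum_{k\le K}2^{(k-K+1)/2}\Bigr)\le Ca .$$
The initial reduction of $K$ changes $a$ by a factor of at most two. This proves (a).

For (b), use $\mathsf B$ for every subject, average the values $\pm(1+2/d)$, and apply Theorem 4.

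**3. A corner inequality.** From now on the design is nonexceptional and $r<\infty$. Take $\theta^*,e$ from Theorem 5 and $v=v(\theta^*)$. Suppose $\|\partial_e\bar\alpha\|\le\Lambda$ throughout the interior, where $\Lambda\ge1$. For a small constant $\eta_0$, put
$$\Delta=\eta_0/\Lambda,\qquad\ell=\eta_0\Delta,\qquad\theta_\pm(z)=\theta^*\pm\Delta e+\ell zv\quad(|z|\le1).$$
Uniformly over $\alpha\in\mathcal A$, Taylor's theorem gives
$$F_{\theta_\pm}(\alpha,v)\le J^*(\theta^*)\pm\Delta\,\partial_eF_{\theta^*}(\alpha,v)+C(\ell+\Delta^2).$$
The weights $\bar\alpha(\theta_\pm)$ differ by at most $2\eta_0$, so their linear terms cancel up to $C\eta_0\Delta$. The corner property and Lemma 2 give
$$V^*(\theta_+)+V^*(\theta_-)\le2V^*(\theta^*)-\kappa\Delta+C\ell.$$
Add (4) at the two points, with $\lambda=V^*(\theta^*)$. For small $\eta_0$, the function $f(z)=b(\theta_+)+b(\theta_-)$ satisfies
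$$2r\ge\kappa\Delta/2+nf^2/2-2V^*(\theta^*)|f'|/\ell .$$
Lemma 4 now yields
$$r\ge\kappa/\Lambda-C\min\{\Lambda^2/n,\ \Lambda\sup|b|\}.\tag{7}$$

**4. Part (c).** If $\alpha_i$ is $\mathcal F_m$-measurable, differentiating the likelihood and applying Cauchy–Schwarz gives
$$\|\partial_eE_\theta\alpha_i\|^2\le\sum_{l\le m}\sum_S(E_\theta\alpha_{l,S})(g_S^\top e)^2\le Cm.\tag{8}$$
In (7) we may therefore take $\Lambda=1$ for one round, $\Lambda=C\sqrt m$ for two rounds with a pilot of size $m$, and $\Lambda=C\sqrt n$ in general. This proves every assertion of (c) except the bound on $r_{n,2}$.

For that bound, apply (5) and Lemma 4 on $U_1$ and $U_2$. They give points $\theta_j\in U_j$ with $\gamma_{\theta_j}(\bar\alpha(\theta_j))\le C(r+1/n)$. Gaps are nonnegative and affine in the weights, and first-round weights have parameter-free expectations. By the no-free-information property, the sum in (8) over the first round is at most $C(1+nr)$.

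Take $\Lambda=C\sqrt{1+nr}$. Since $r\le\Lambda^2/n$, inequality (7) gives $\Lambda^3\ge\kappa n$. Hence $r\ge\kappa n^{-1/3}$ for large $n$.

**5. A pair of balanced parameters.** Let $p=1/2$ and $\Delta\le\Delta_0$. For $z$ in the unit ball of $\mathbb R^3$, give $\theta_\pm$ the coordinates
$$\tau=\eta\sqrt\Delta\,z_1,\qquad\sigma_+=\sigma_0+(2+z_2)\Delta,\qquad\sigma_-=\sigma_0-(2+z_3)\Delta,$$
and let $f(z)=b(\theta_+)+b(\theta_-)$. Because $|\dot\sigma_\pm|\le C\sqrt\Delta$, the two least favorable derivatives of $b$ have a sum bounded in absolute value by $C\|\nabla f\|/\sqrt\Delta$. Divide (5) by $V^*$ at each point, add, and use Lemma 4. This gives a pair with a common $\tau$ such that
$$\Gamma:=\gamma_{\theta_+}(\bar\alpha(\theta_+))+\gamma_{\theta_-}(\bar\alpha(\theta_-))\le C\Bigl(r+\frac1{n\Delta}\Bigr).\tag{9}$$

Let $\omega(\alpha)\le1$ be the total weight outside the blocks of $\mathsf B$. Checking vertices shows that $\gamma_{\theta_+}+\gamma_{\theta_-}\ge\kappa\Delta$ and $\gamma_{\theta_-}\ge\kappa\Delta\,\omega$ on $\mathcal A$. For the blocks of $\mathsf B$, $h_S$ is the same at both points. Bounding each conditional divergence by its chi-squared divergence gives, on $\mathcal F_m$,
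$$\mathrm{KL}_m:=\mathrm{KL}(P_{\theta_-}\|P_{\theta_+})\le C\Delta^2\sum_{i\le m}E_{\theta_-}\omega(\alpha_i)\le C\min\{m\Delta^2,\ n\Delta\Gamma\}.\tag{10}$$
If $\alpha_i$ is $\mathcal F_m$-measurable, then
$$E_{\theta_+}\gamma_{\theta_+}(\alpha_i)+E_{\theta_-}\gamma_{\theta_-}(\alpha_i)\ge\tfrac12\kappa\Delta\,e^{-\mathrm{KL}_m}.\tag{11}$$

**6. Part (d).** First take $\Delta=M/\sqrt n$ and suppose $r\le1/(n\Delta)$. Then (9) and (10) give $\mathrm{KL}_n\le C$, and (11) gives $\Gamma\ge\kappa\Delta$. By (9), $M^2\le C$. Choosing a larger constant $M$ shows that every procedure has $r\ge\kappa n^{-1/2}$ for large $n$.

Next let $0=m_0\le m_1\le\dots\le m_K=n$ be the round endpoints, and put $a=n^{1-\beta_K}$. Some $k$ satisfies $m_k\ge a\sqrt{m_{k-1}\vee1}$. Otherwise induction would give $m_k<a^{2-2^{1-k}}$ for every $k$, and so $m_K<n$.

Take $\Delta=\Delta_0/\sqrt{m_{k-1}\vee1}$, so that $\mathrm{KL}_{m_{k-1}}\le C$. Summing (11) over $i\le m_k$ gives $\Gamma\ge\kappa a/n$. By (9), $r\ge\kappa n^{-\beta_K}-Cn^{-1/2}$. Combining this with $r\ge\kappa n^{-1/2}$ proves (d), uniformly in $K$. ∎

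### Proof of Theorem 2

Put $w_*=w(p/2)$ and $V_c=V^*(1/2,1/2)$. By Theorem 4, $V_c=\max_\Theta V^*$. Since $w_*^2/w(1/2)^2=1-q^2\tanh^2(\varepsilon/2)$, the claimed limit equals $q^2V_c/(16w_*^2)$. Define
$$\chi(\theta)=\underline w\sqrt{V^*}/p,\qquad\varsigma^2(\theta)=q\chi(\theta)/(q-p).$$
For $u>0$ call $\mathsf B_3$ *wrong*, and for $u<0$ call $\mathsf B_2$ wrong. We use the identity
$$|w(\pi_{\theta,2})^2-w(\pi_{\theta,3})^2|=2pq|u|.\tag{12}$$

**1. A sequential unbiased estimator.** At each step, let $\vartheta$ be the projection onto $\Theta$ of the average of the earlier statistics (3), starting from $(1/2,1/2)$. Use the optimal mixture of $\mathsf B$ and $\mathsf B_j$ at $\vartheta$. Let $\bar\tau_i,\bar u_i$ be the $\tau$- and $u$-coordinates of the unprojected average after $i$ steps. That average has mean squared error at most $C/i$.

By the information matrix (16) below, the conditional variance of the $u$-coordinate of (3) is $\varsigma^2(\theta)+O(\|\theta-\vartheta\|)$. Its conditional covariance with the $\tau$-coordinate is $\chi(\theta)+O(\|\theta-\vartheta\|)$.

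The conditional variance of the $\tau$-coordinate is at least $V_j(\theta)$, with equality at $\theta=\vartheta$. Both sides are smooth on a neighborhood of $\Theta$. The inequality persists there, since its Cauchy–Schwarz proof needs only $h_S>0$. The difference is therefore $O(\|\theta-\vartheta\|^2)$. Hence the excess $\mathcal E_0$ of $\bar\tau_n$ satisfies
$$n\mathcal E_0(\theta)\le C\log n+|V_2-V_3|\sum_{1\le i<n}p_i,$$
where $p_i$ is the probability that step $i+1$ uses the mixture containing the wrong partition.

Azuma's inequality gives $p_i\le e^{-\kappa iu^2}$. Consider any convergent parameter sequence with $0\ne u\to0$. The martingale central limit theorem gives $p_{\lceil s/u^2\rceil}\to\Phi(-\sqrt s/\varsigma)$ for each $s>0$. By dominated convergence,
$$u^2\sum_{i\ge1}p_i\to\int_0^\infty\Phi(-\sqrt s/\varsigma)\,ds=\varsigma^2/2 .$$
By (12), $|V_2-V_3|=\{1+O(|u|)\}\,2(q-p)\sqrt{V^*}\,|u|/w_*$. So for each $\eta\in(0,1)$ there is $u_\eta>0$ with
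$$n\mathcal E_0(\theta)\le C_\eta\log n+1\{|u|\le u_\eta\}\min\Bigl\{\frac{(1+\eta)qV^*}{p|u|},\ C\sqrt n\Bigr\}.\tag{13}$$
Choose $u_\eta$ small enough that also $\underline w\ge(1-\eta)w_*$ on this strip.

**2. The bias correction.** For a large constant $M$, put $\ell=M/\sqrt n$ and
$$\psi(z)=\operatorname{arsinh}(z/\ell)+M^2\arctan(z/\ell).$$
Direct differentiation gives $|\psi''|\le\psi'/\ell$. Treating $|z|\le\ell$ and $|z|>\ell$ separately also gives
$$\psi'(z)\ge\min\{1/|z|,\ M\sqrt n/2\}.\tag{14}$$
The remainder after the linear Taylor term of $\psi(\bar u_n)$ at $u$ is at most
$$\psi'(u)\,(2\ell)^{-1}(\bar u_n-u)^2e^{|\bar u_n-u|/\ell}.$$
Both $\sqrt n(\bar u_n-u)$ and $\sqrt n(\bar\tau_n-\tau)$ are uniformly sub-Gaussian. Thus, uniformly in $\theta$ and for large $M$ and $n$,
$$nE[(\bar\tau_n-\tau)\psi(\bar u_n)]=\psi'(u)\{\chi+O(M^{-1})+O(n^{-1/2})\}\ge(1-\eta)\chi\,\psi'(u).$$
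Define
$$\hat\tau=\bar\tau_n-A\psi(\bar u_n)/n,\qquad A=\frac{(1+\eta)q\sqrt{V_c}}{2(1-\eta)^2w_*}.$$
Expanding the square gives
$$n\mathcal E\le n\mathcal E_0-2A(1-\eta)\chi\,\psi'(u)+A^2E\psi(\bar u_n)^2 .$$
On the strip, $2A(1-\eta)\chi\ge(1+\eta)qV^*/p$. By (14), the negative term cancels the minimum in (13) once $M$ is large. Since $\bar u_n$ is bounded, $|\psi(\bar u_n)|\le\frac12\log n+C_M$. Hence $\limsup nr/(\log n)^2\le A^2/4$. Letting $\eta\downarrow0$ proves the upper bound.

**3. An integrated lower bound.** Consider any procedures with $r\le1$. Fix a small $\eta>0$, and let $k=k_0\log n$ with $k_0>0$. Let $\varphi(\xi)$ be smooth and supported in $|\xi-1/2|\le\eta$, and let
$$\zeta(u)\propto(e^{-k|u|/2}-e^{-k\eta/2})_+.$$
Normalize both in $L^2$. Then $\zeta(0)^2\sim k/2$ and $2\|\zeta'\|_2\sim k$.

The field $X=V^*v(\theta)$ from Theorem 4 is Lipschitz, with $u$-coordinate $\chi$. For $f=\varphi\zeta$, integration by parts and completion of the square give
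$$\int(nb^2+2X^\top\nabla b)f^2\ge-\frac1n\bigl\|2X^\top\nabla f+f\operatorname{div}X\bigr\|_2^2 .$$
Write $\Gamma(\theta)=n\gamma_\theta(\bar\alpha(\theta))$. Integrating (5) yields
$$nr\ge\int f^2(V^*)^2\,\Gamma-\Bigl\{\sup_{\operatorname{supp}f}\chi^2+o(1)\Bigr\}k^2.\tag{15}$$

**4. The informative steps.** Write each $\alpha_i$ measurably as a mixture of vertices. Adjoin a vertex label, whose conditional probabilities given $S_i$ and $H_i$ are proportional to the vertices' contributions to $\alpha_{i,S_i}$. Each step then draws a vertex by a parameter-free rule and draws a pattern from that vertex. The likelihood ratio is unchanged, and $\Gamma$ is the expected sum of the vertex gaps.

Call a step *active* if its vertex is not $\mathsf B$, and *stray* if it is none of $\mathsf B,\mathsf B_2,\mathsf B_3$. For small $\eta$, Theorem 4 shows that a stray step has gap at least $\kappa$ on the support of $f$. By (12), the wrong partition has gap $\{1+O(|u|)\}\,2pqJ^*|u|/w_*^2$.

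Fix $\xi$ and write $P_u$ for the law. To bound $\liminf(\log n)^{-2}\int\zeta^2\Gamma\,du$ from below, we may pass to a subsequence on which this ratio is bounded. Take any integers $j=j_n\in[n^\eta,n^{1-\eta}]$. Let $\mathcal G_j$ be the history just after the $j$th active vertex is drawn, or the whole history if there is no such step.

Inactive steps do not affect likelihood ratios in $u$. On $\mathcal G_j$ these ratios have fewer than $j$ nontrivial factors, each with conditional second moment at most $1+Cu^2$. So $P_0$ and $P_u$ are mutually contiguous for $u=O(j^{-1/2})$. Moreover, $P_0(E)^2\le CP_u(E)$ for $E\in\mathcal G_j$ and $|u|\le j^{-1/2}$. Two consequences follow.

- *The $j$th active step occurs with $P_0$-probability tending to one.* Let $E\in\mathcal G_j$ be the event that it does not occur and $|\hat\tau-\tau(\xi,0)|\le(q-p)/(2q\sqrt j)$. At $u=j^{-1/2}$ the target has moved by twice this distance, so $P_u(E)\le Cj/n$. Thus $P_0(E)\to0$, while the accuracy condition has $P_0$-probability at least $1-Cj/n$.
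- *With $P_0$-probability tending to one, at most $j^{3/4}$ of the first $j$ active steps are stray.* The opposite event $E$ satisfies $\int\zeta^2\Gamma\,du\ge\kappa j^{1/4}P_0(E)^2$, and the left side is $O((\log n)^2)$.

**5. The cost of each informative step.** At $u=0$, both $\mathsf B_2$ and $\mathsf B_3$ carry information $i_0=p^2/w_*^2$ about $u$. Put $u=z/\sqrt{ji_0}$ with $z>0$. By Step 4, Taylor expansion and the martingale central limit theorem, under $P_0$ and on $\mathcal G_j$,
$$\log(dP_{\pm u}/dP_0)=\pm zN_j-z^2/2+o_P(1),\qquad N_j\Rightarrow N(0,1).$$
With $N$ standard normal, it follows that
$$\liminf\int\min(dP_u,dP_{-u})\ge Ee^{-z|N|-z^2/2}=2\Phi(-z).$$
The $j$th active vertex is wrong or stray at one of $\pm u$, at least. By Fatou's lemma, its contribution to $\int\zeta^2\Gamma\,du$ is at least
$$\{1-o(1)\}\,\frac k2\cdot\frac{2pqJ^*(\xi,0)}{w_*^2}\cdot\frac1{ji_0}\int_0^\infty2z\Phi(-z)\,dz=\{1-o(1)\}\frac{kqJ^*(\xi,0)}{2pj}.$$
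This holds along every sequence $j_n$, hence uniformly in $j$. The sum of $1/j$ over the range is asymptotic to $(1-2\eta)\log n$. Apply Fatou's lemma in $\xi$ to (15), and then let $\eta\downarrow0$:
$$\liminf\frac{nr}{(\log n)^2}\ge\frac{k_0qV_c}{2p}-\frac{k_0^2w_*^2V_c}{p^2}.$$
The choice $k_0=pq/(4w_*^2)$ gives $q^2V_c/(16w_*^2)$. ∎

### Proof of Theorem 3

The variables $\phi_i-\tau$ are uniformly bounded martingale differences. Their average conditional variance is at least $V^*(\theta)$, and by Theorem 1(a) its mean is at most $V^*(\theta)+Cn^{-1/3}$. Its $L^1$ distance from $V^*(\theta)$ therefore tends to zero uniformly. The martingale central limit theorem applies along every parameter sequence, which gives uniform normality.

The average of $(\phi_i-\tau)^2$ differs from the average conditional variance by $O(n^{-1/2})$ in $L^2$. Also $E(\hat\tau-\tau)^2\le C/n$. This proves uniform consistency of $\hat V$. Since $V^*\ge\kappa$, Slutsky's lemma along parameter sequences gives uniform coverage. ∎

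### Proof of Theorem 4

In this proof and the next, put $P_j=d\pi_{\theta,j}$, so that $h_S=1+P(S)$. A direction $v$ changes $P$ at a rate $\nu=(x,-x,-y,y)$, where
$$g_S^\top v=\nu(S),\qquad c^\top v=(x/q+y/p)/d .$$
A partition $S|S^c$ has value $F=\nu(S)^2/(h_Sh_{S^c})$. The reflection $\theta\mapsto(1,1)-\theta$ preserves the problem after exchanging $0\leftrightarrow1$ and $2\leftrightarrow3$.

**1. The balanced diagonal.** For $p=1/2$,
$$P=\tfrac d4(1-\sigma+\tau,\ 1+\sigma-\tau,\ 1-\sigma-\tau,\ 1+\sigma+\tau).$$
Thus $F(\mathsf B,v)=d^2/(4h_{03}h_{12})=1/V_{\mathsf B}$ whenever $c^\top v=1$. The channel $\mathsf R$ reproduces the nonprivate model with $(\tau,\sigma)$ multiplied by $d/(d+4)$. The nonprivate contrast variance is $1-\tau^2-\sigma^2$. Hence $V_{\mathsf R}=(1+4/d)^2-\tau^2-\sigma^2$, as stated.

Take $\tau=0$ and $x=y=1$. Then $h_0=h_2$, $h_1=h_3$ and $h_0+h_1=2+d/2$, so $\mathsf R$ has value $1/(h_0h_1)$. After normalizing $v$, this equals $1/V_{\mathsf R}$. The other partitions compare as follows.

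- $\mathsf T_{12}$ and $\mathsf T_{03}$ have equal values. By (2), each is the average of the values of $\mathsf B$ and $\mathsf R$ with weights proportional to $d+2$ and $d+4$.
- Other three-block partitions have value at most $2/\{(d+3)\min(h_0,h_1)\}<1/(h_0h_1)$.
- A singleton against its complement has value $1/\{h_j(d+2-h_j)\}<1/(h_0h_1)$.
- The remaining partitions, apart from $\mathsf B$, have value zero.

Lemma 1 and (1) give $V^*=\min\{V_{\mathsf B},V_{\mathsf R}\}$ on this line.

**2. Exceptional designs.** At $\theta=(0,1)$ with $x=y=1$, the sum of $\nu(S)^2/h_S$ over the blocks of $\mathsf B$ is $4+4/(1+d)$. Splitting either block decreases it. Every partition that does not refine $\mathsf B$ has sum at most $2$. So $\mathsf B$ is optimal at $(0,1)$, and by reflection at $(1,0)$.

If $\varepsilon\le\log7$, Step 1 covers the other two corners of $\Theta$. The concave function $V^*+\tau^2$ is at most $(1+2/d)^2$ and equals this value at all four corners. It is therefore constant.

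**3. Unbalanced mixtures.** In the coordinates $(\xi,u)$, we have $\tau=\xi/q+(q-p)u/q+\text{constant}$, and
$$I_\theta\bigl(\lambda\mathsf B+(1-\lambda)\mathsf B_j\bigr)=\operatorname{diag}\Bigl(\frac\lambda{w(\xi)^2},\ \frac{(1-\lambda)p^2}{w(\pi_{\theta,j})^2}\Bigr).\tag{16}$$
The contrast variance is minimized at $\lambda=w(\xi)/(q\sqrt{V_j})$, with value $V_j$.

**4. A dual certificate.** Let $d\le1$. By reflection, assume $P_2\le P_3$. Choose $y=\sqrt{h_2h_{013}}\ge1$ and $x+y=\sqrt{h_{12}h_{03}}$. This direction has $c^\top v=\sqrt{V_2}$ and is proportional to the stated one. From $x(x+2y)=P_1(P_0+P_3-P_2)$ we get
$$0\le x\le P_1(1-P_1)\le\min\{1-P_0,\ 1-P_1\}.$$
Put $\eta_j=d\,1\{j\ge2\}-P_j$. We claim that $\nu(S)^2/h_S\le1+\eta(S)$ for every $S$.

- If $S$ contains exactly one of $2,3$, the claim reads $|\nu(S)|\le\sqrt{h_Sh_{S^c}}$. The blocks of $\mathsf B$ give equality. Otherwise $|\nu(S)|\le y\le\sqrt{h_Sh_{S^c}}$, because $P(S)\in[P_2,d-P_2]$.
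- If $S\subseteq\{0,1\}$, then either $\nu(S)=0$ and $1-P(S)>0$, or $S=\{j\}$ and $x^2\le(1-P_j)^2\le h_j(1-P_j)$.
- If $S\supseteq\{2,3\}$, the left side is at most $1$ and the right side is at least $1+d$.

Since $\sum_j\eta_j=d$, feasibility gives $\sum_S\alpha_S\{1+\eta(S)\}=1$. Hence $F\le1$ on $\mathcal A$ in this direction, and $V^*\ge V_2$. With Step 3, this proves the formula and shows that the direction is least favorable.

At $\theta=(1/2,1/2)$, the inequalities are strict except for blocks of $\mathsf B,\mathsf B_2,\mathsf B_3$. Lemma 1 then identifies the zero-gap vertices. ∎

### Proof of Theorem 5

**1. A corner criterion for $p<1/2$.** The case $p>1/2$ follows by exchanging arms. Let $G_\Pi(t)$ be the value of $\Pi$ at $(x,y)=(t,1)$. Call $\Pi$ *rising* or *falling* according to the sign of the derivative of its value as $(x,y)$ moves along $(q,-p)$. This movement preserves $c^\top v$.

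If a rising and a falling partition both maximize at $t$, convexity makes the normalized direction $v$ the unique least favorable one. Call a mixture $\alpha$ of maximizers with zero derivative a *saddle mixture*; it is optimal in (1). By Lemma 2 its information matrix is invertible. So $\theta\mapsto\min_{c^\top v'=1}F_\theta(\alpha,v')$ is a smooth minorant of $J^*$ that touches it at this parameter, with gradient $\nabla_\theta F_\theta(\alpha,v)$. Two saddle mixtures with different values of $\partial_eF$ therefore give the corner property.

**2. Partitions near $\mu_0=0$.** The nonzero values among partitions that do not separate $0$ from $1$ are
$$G_{\mathsf B_2}=\frac1{h_2(d+2-h_2)},\qquad G_{\mathsf B_3}=\frac1{h_3(d+2-h_3)},\qquad G_{\mathsf T_{01}}=\frac{2+dp}{(d+3)h_2h_3}.$$
These three partitions are falling, and their values depend only on $\mu_1$. Let $G^0$ be the largest value. The difference $G_{\mathsf B_2}-G_{\mathsf B_3}$ is a positive multiple of $\mu_1-1/2$. The difference $G_{\mathsf T_{01}}-G_{\mathsf B_2}$ is a positive multiple of
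$$\ell(\mu_1)=d(q-p)-1+(1+dq)\,dp\,(1-\mu_1).$$

At $\mu_0=t=0$, record $1$ has no mass and $\nu_0=\nu_1=0$. Deleting record $1$ shows that the only further partitions that can reach $G^0$ there are $\mathsf B$, $\mathsf T_{12}$, $02|13$ and $\mathsf T_{13}$. For small $t>0$, the last two satisfy
$$G_{02|13}\le(1-t)^2G^0,\qquad(d+3)(G_{\mathsf T_{13}}-G_{\mathsf T_{01}})\le t^2-(2t-t^2)/h_3<0 .$$
The first inequality uses concavity of $h_{13}h_{02}$ in $P(\{1,3\})\in[P_3,d-P_2]$. Thus, for fixed $\mu_1$ and small positive $\mu_0$ and $t$, only $\mathsf B_2,\mathsf B_3,\mathsf T_{01},\mathsf B,\mathsf T_{12}$ can reach $G^0$.

**3. The case $d(q-p)<1$.** Let $\mu^*$ be the least $\mu_1\in[1/2,1)$ with $\ell(\mu_1)\le0$. Above $\mu^*$, $\mathsf B_2$ alone gives the maximum defining $G^0$. At $\mu^*$ it ties with $\mathsf B_3$ or $\mathsf T_{01}$, whose derivative in $\mu_1$ is different.

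Choose $t$ so that $G_{\mathsf B}(t)=G_{\mathsf B_2}$, that is,
$$(1+t)^2=1+\frac{P_1(P_0+P_3-P_2)}{h_2h_{013}} .$$
For small $\mu_0>0$, we have $0<t=O(\mu_0)$ and
$$(d+3)(G_{\mathsf T_{12}}-G_{\mathsf T_{01}})=\frac{t^2}{h_0}-\frac{P_1}{h_2h_{013}}<0 .$$
Fix such a $\mu_0$, and put $\theta^*=(\mu_0,\mu^*)$ and $e=(p,q)$. The partition $\mathsf B$ is rising. Mixing it with either tied falling partition gives two saddle mixtures with the same proportions and different values of $\partial_eF$. This proves the corner property.

At a point $\theta_1$ with slightly larger $\mu_1$, the maximizing partitions are exactly $\mathsf B$ and $\mathsf B_2$. At its reflection $\theta_2$, they are $\mathsf B$ and $\mathsf B_3$. By Lemma 1, every vertex other than $\mathsf B$ has a positive gap at one of these points. The gaps stay bounded below on small balls, since least favorable directions are bounded and are unique at the centers. The blocks of $\mathsf B$ have $g_S^\top e=0$. The no-free-information inequality thus holds at every vertex, and hence on $\mathcal A$.

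**4. The case $d(q-p)\ge1$: locating a tie.** Define the continuous function $t(\theta)\ge0$ by $G_{\mathsf T_{12}}(t)=G_{\mathsf T_{01}}$, that is,
$$(1+t)^2/h_{12}+t^2/h_0=1/h_2 .$$
It vanishes exactly when $\mu_0=0$. At this $t$, the partition $\mathsf T_{12}$ is rising if
$$\frac{d(q-p)(1+t)}{h_{12}}+\frac{dq\,t}{h_0}>\frac{dp}{h_3}.\tag{17}$$
At $\mu_1=1$ we have $h_2=1$, so $(1+t)/h_{12}\ge(1-t)_+$. The left side of (17) is then at least $dq/(1+dq)$, while the right side is $dp/(1+dp)$. By compactness, we can fix $\mu_1\in(1/2,1)$ such that (17) holds for every $\mu_0\in[0,1]$.

Here $\ell(\mu_1)>0$, so $\mathsf T_{01}$ alone gives the maximum defining $G^0$. At $\mu_0=0$, $G_{\mathsf B}=G_{\mathsf B_2}<G^0$. By Step 2, the maximizers for small $\mu_0>0$ are exactly $\mathsf T_{01}$ and $\mathsf T_{12}$. At the reflected point they are $\mathsf T_{01}$ and $\mathsf T_{03}$. With $e=(1,0)$, all blocks of $\mathsf T_{01}$ have $g_S^\top e=0$. The no-free-information property follows as in Step 3.

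At $\mu_0=1$, we have $h_{03}=h_3$ and $t>0$, so $G_{\mathsf T_{03}}>G^0$. Hence there is a first $\mu_0\in(0,1)$ at which a third partition $\Pi$ also maximizes. Call this parameter $\theta^*$.

**5. The tie is a corner.** Write $\Pi(j)$ for the block containing $j$. The partition $\Pi$ separates $0$ from $1$. Apply Lemma 1 to the average of all maximizing partitions. Its support contains $\{0,1\}$, with score zero, and $\{2\}$ and $\{1,2\}$, with negative scores.

Suppose $S=\Pi(0)$ contained $2$. Consecutiveness for record $2$ would force $s_S<0$, and for record $1$ it would then force $s_S<s_{12}$. This would violate consecutiveness for record $0$. So $\Pi(0)$ is $\{0\}$ or $\{0,3\}$.

If $\Pi=\mathsf T_{03}$, then (2) makes $\mathsf B$ a maximizer, and we replace $\Pi$ by $\mathsf B$. Now $\Pi$ shares exactly one of the blocks $\{0\}$ and $\{1,2\}$ with $\mathsf T_{12}$. Compute scores at $(x,y)=(t,1)$ and put $m_\Pi=s_{\Pi(0)}+s_{\Pi(1)}$. For any partition, differentiation gives
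$$G_\Pi'(t)=\frac{2(s_{\Pi(0)}-s_{\Pi(1)})}{d+|\Pi|},\qquad\partial_{\mu_0}G_\Pi(t)=\frac{dq}2\,m_\Pi\,G_\Pi'(t).$$
Since scores are distinct, $G'_\Pi\ne0$ and $m_\Pi\ne m_{\mathsf T_{12}}$. For $\mathsf T_{01}$, both derivatives vanish.

One saddle mixture uses $\mathsf T_{01}$ and $\mathsf T_{12}$. Another gives $\Pi$ a weight $\lambda>0$: combine it with $\mathsf T_{01}$ if it rises, with $\mathsf T_{12}$ if it falls, and use it alone otherwise. For every saddle mixture, $G(t)/(t+q/p)^2$ is stationary, so $G'=2G^0/(t+q/p)$. The two mixtures' derivatives in $\mu_0$ therefore differ by
$$\tfrac12dq\,\lambda\,G'_\Pi\,(m_\Pi-m_{\mathsf T_{12}})\ne0 .$$
Step 1 gives the corner.

**6. The balanced case.** Take $\theta^*=(0,\sigma_0)$ in the coordinates $(\tau,\sigma)$, with $e$ the $\sigma$-direction. Theorem 4 gives the corner. For a vertex $\alpha$, put
$$\Psi_\alpha(\tau,\sigma,\dot\sigma)=F_\theta\bigl(\alpha,(1,\dot\sigma)\bigr)-1/V_{\mathsf B}.$$
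Then $\Psi_{\mathsf B}\equiv0$. Consider the point $(0,\sigma_0,0)$. By Lemma 1 and Step 1 of the preceding proof, $\Psi_\alpha=0$ and $\partial_\sigma\Psi_\alpha>0$ there for $\alpha\in\{\mathsf R,\mathsf T_{12},\mathsf T_{03}\}$. Every remaining vertex has $\Psi_\alpha<0$.

Exchanging arms sends $(\tau,\dot\sigma)$ to $(-\tau,-\dot\sigma)$, fixes $\mathsf R$, and exchanges $\mathsf T_{12}$ with $\mathsf T_{03}$. Also, $\partial_{\dot\sigma}\Psi_{\mathsf T_{12}}$ is a nonzero multiple of $1/h_3-1/h_0\ne0$. Choose $k$ with $\partial_\tau\Psi_{\mathsf T_{12}}+k\,\partial_{\dot\sigma}\Psi_{\mathsf T_{12}}=0$ at this point. By the symmetry, all three tied vertices satisfy
$$\Psi_\alpha(\tau,\sigma,k\tau)=\kappa_\alpha(\sigma-\sigma_0)+O\bigl(\tau^2+(\sigma-\sigma_0)^2\bigr),\qquad\kappa_\alpha>0 .$$

For small $\eta$ and $\Delta_0$, every vertex other than $\mathsf B$ therefore has $\Psi_\alpha\le-\kappa\Delta$ at $\theta_-$, with $\dot\sigma_-=k\tau_-$. This direction is least favorable and has the required gaps.

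At $\theta_+$, the same expansion and the formula for $V_{\mathsf R}$ give
$$1/V_{\mathsf B}+\kappa\Delta\le1/V_{\mathsf R}\le J^*\le1/V_{\mathsf B}+C\Delta .$$
Thus $\gamma_{\theta_+}(\mathsf B)\ge\kappa\Delta$. The function $F(\mathsf R,(1,\dot\sigma))$ is a uniformly convex quadratic with minimum $1/V_{\mathsf R}$. Its minimizer is smooth in $\theta$ and vanishes at $\tau=0$. At any least favorable direction this function is at most $J^*$, so $|\dot\sigma_+|\le C\sqrt\Delta$. This proves tangency.

Finally, fixing $\Delta=\Delta_0$ gives two regions on which the sum of the gaps is bounded below at every vertex. This is the no-free-information property. ∎

### Proof of Lemma 1

Assume the additional hypotheses; the first assertion then follows by continuity. With $P$ and $\nu$ as above, $z_j=\nu_j/P_j$ is nonzero. A maximizer has positive value, so it gives the empty pattern no weight, since deleting that weight and rescaling would improve it.

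Let $S,S'$ be in its support, with $j\in S\setminus S'$. Moving equal small weights from $S,S'$ to $S\setminus\{j\},S'\cup\{j\}$ preserves feasibility. Use
$$\nu(S)^2/h_S=\max_s\{2s\nu(S)-s^2h_S\},$$
and evaluate the new terms at the old scores. The gain per unit weight is at least $P_j\{(s_S-z_j)^2-(s_{S'}-z_j)^2\}$. It is strictly larger unless both scores are unchanged by the move. Hence
$$|s_S-z_j|<|s_{S'}-z_j|\qquad\text{or}\qquad s_S=s_{S'}=z_j.\tag{18}$$

Suppose the second alternative holds, with common value $s\neq0$. By (18), every support pattern containing $j$ has score $s$. Since $\nu(S')=s\{1+P(S')\}$, some $i\in S'$ has $z_i\ne s$. By (18) again, $i$ belongs to every support pattern of score $s$. The patterns containing $i$ then have more total weight than those containing $j$, which contradicts feasibility.

So the first alternative always holds. It gives distinct scores and consecutiveness. The incidence matrix of the support is therefore totally unimodular. The polytope of nonnegative weights on the support that cover each record with total weight one has zero–one vertices, and these are partitions. The maximizer is a positive multiple of a point of this polytope. Normalization makes it a convex combination of partition channels. ∎

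### Proof of Lemma 2

The formulas for $V^*$ follow from Lemma 1 and the minimax identity. For $p=1/2$ we also use that $F(\mathsf B,v)=d^2/(4h_{03}h_{12})$ is constant on $c^\top v=1$.

Since $\mathsf R\in\mathcal A^\circ$, optimal pairs $(\vartheta,\alpha_\vartheta)$ lie in a compact set on which $I_\vartheta(\alpha)\succeq\kappa cc^\top$. If such a matrix were singular, every supported $g_S$ would be a multiple of $c$, and one would be nonzero. But $g_S=d(qa,pa')$ with $a,a'\in\{-1,0,1\}$, so this is impossible for $p\ne1/2$.

For $p=1/2$, the nonzero gradient would have to come from $\{0,3\}$ or $\{1,2\}$. A partition other than $\mathsf B$ with one of these blocks also has a singleton, whose gradient is not a multiple of $c$. Compactness now gives uniform positive definiteness, and hence boundedness of (3).

Unbiasedness follows from $\sum_S\alpha_Sg_S=0$ and $h_S(\theta)=h_S(\vartheta)+g_S^\top(\theta-\vartheta)$. The covariance of $c^\top T_\vartheta$ with the score in any direction with $c^\top v=1$ is one. By Cauchy–Schwarz its variance is at least $V^\circ(\theta)$, with equality at $\theta=\vartheta$. Consequently,
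$$V^\circ(\theta)+\tau^2=\min_\vartheta E_\theta(c^\top T_\vartheta)^2$$
is a minimum of affine functions with uniformly bounded coefficients. This gives concavity, the Lipschitz property, and the variance bound. For $p=1/2$, passing to $V^*+\tau^2$ takes a further minimum with a constant. ∎

### Proof of Lemma 3

Let $P_*$ be the transcript law under uniformly distributed records. Let $k_{ij}$ be the density of $P_*(dh)\,Q_i(dz\mid j,h)$ with respect to the $P_*$-law of $H_i$. If the previous round ends at $m$, this density can be chosen as a function of $(H_m,Z_i)$. By induction, the transcript density under $\theta$ is $\prod_i\sum_j\pi_{\theta,j}k_{ij}$.

Privacy gives $k_{ij}\le e^\varepsilon k_{ij'}$ almost surely. So $k_{ij}=\underline k_i(1+dy_{ij})$, where $\underline k_i=\min_jk_{ij}$ and $y_{ij}\in[0,1]$. Following [S], set
$$\lambda_{iS}=\underline k_i\prod_{j\in S}y_{ij}\prod_{j\notin S}(1-y_{ij}),\qquad\text{so that}\qquad k_{ij}=\sum_S\lambda_{iS}\{1+d\,1_S(j)\}.$$
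Give the enlarged transcript the density $\prod_i\lambda_{iS_i}h_{S_i}(\theta)$ with respect to $P_*$ times counting measure. Summing over patterns recovers the original law.

Put $\alpha_{i,S}=E_*[\lambda_{iS}\mid H_{i-1}]$, which is a function of $H_m$. Since $E_*[k_{ij}\mid H_{i-1}]=1$, we have $\alpha_i\in\mathcal A$ almost surely. Both listed properties follow.

Likelihood ratios are bounded and polynomial in $\theta$, so $b$ is a polynomial. The score $N=\sum_ig_{S_i}^\top v/h_{S_i}(\theta)$ is a sum of martingale differences. Its variance is $nF_\theta(\bar\alpha(\theta),v)$, and its covariance with $\hat\tau$ is $1+v^\top\nabla b$. Expanding $\operatorname{Var}(\sqrt n\,\hat\tau-\lambda N/\sqrt n)\ge0$ gives (4). Taking $v=v(\theta)$ and $\lambda=V^*(\theta)$ gives (5). ∎

### Proof of Lemma 4

For $a>0$, the function $\arctan\{f(z)/a\}+\pi\|z\|^2$ is smaller at the center than anywhere on the boundary. At an interior minimizer, its vanishing gradient gives $\|\nabla f\|\le2\pi(a+f^2/a)$. Taking $a=2\pi/A$ gives the first bound. Taking $a=\max|f|$ gives the second, the case $f\equiv0$ being trivial. ∎

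## References

[S] Manuscript on exact efficiency for treatment-effect estimation in locally private randomized binary trials. The copy consulted shows no author or title; result numbers refer to that copy.

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.

Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.

Duchi, J. C. and Ruan, F. (2024). The right complexity measure in locally private estimation: It is not the Fisher information. *Ann. Statist.* 52.

Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* 47.

Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.

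Ghazi, E., Nasser, J., Calmon, F. and Issa, I. (2026). Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*.

Kairouz, P., Oh, S. and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* 17.

Kalinin, N. P. and Steinberger, L. (2025). Efficient estimation of a Gaussian mean with local differential privacy. arXiv:2402.04840.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.

Neopane, O., Ramdas, A. and Singh, A. (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44.

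Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* 47.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Steinberger, L. (2024). Efficiency in local differential privacy. *Ann. Statist.* 52. arXiv:2301.10600.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. *Ann. Statist.* 13.

Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.
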